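# A short computation of the quantization defect of the Kohonen S.O.M. (uniform stimuli, 2 neighbors)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Kohonen S.O.M. with $n$ units, 2 neighbors and uniform stimuli on $[0,1]$. Fort and Pagès found that the distortion of its ordered equilibrium exceeds the optimal one by $\frac{11-\sqrt5}{6\sqrt5}\,n^{-3}+O(n^{-4})$. We give a short self-contained proof. It determines both the equilibrium and its distortion up to an exponentially small error, and it corrects the printed expansion of the equilibrium.

## Introduction

The links between neighboring units, which organize a Kohonen map, also pull its weights away from the best quantizer. Fort and Pagès [5] evaluated this loss for a string of units with 2 neighbors and uniform stimuli. Their main result is an expansion of the equilibrium (their Proposition 1), together with the quantization defect that follows from it.

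In this setting the equilibrium solves an $n\times n$ linear system (see [2] and the survey [3]). The derivation in [5] starts from the solution of Bouton and Pagès [1], whose coefficients are given by a $3\times3$ system depending on $n$. It expands that solution, and then obtains the distortion by calculations that are described as lengthy and are omitted. We know of no later proof.

We work with the gaps between the weights, which brings two simplifications:

1. The gaps are explicit up to one scale factor, so the $3\times3$ system disappears.
2. The oscillations of the inner gaps cost nothing, up to an exponentially small error. Their contribution to the distortion is a multiple of $1+3\theta+\theta^2$, where $\theta$ is a root of this very polynomial. Only the two end intervals need to be evaluated.

Lowering the order of a recurrence by taking differences is classical, and the root $\theta$ already occurs in [1, 5]. The same difference operator governs the random walk with steps $\pm1,\pm2$, whose hitting times have been expressed through second-order recurrences [4, 7]. We have not seen the cancellation in item 2 elsewhere. The proof uses no result from these papers.

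We keep the notation of [5]. Let $(C_j(x))$ be the Voronoï cells of a weight vector $x$, let $\mu$ be the law of the stimuli and let $\sigma$ be the neighborhood function. The vector $x$ is an *equilibrium* if

$$\sum_j\sigma(k,j)\int_{C_j(x)}(x_k-\omega)\,\mu(d\omega)=0\qquad\text{for every unit }k.$$

Quantization and organization are measured respectively by

$$V_0(x):=\int\min_k\|x_k-\omega\|^2\mu(d\omega),\qquad V_\sigma(x):=\sum_{k,j}\sigma(k,j)\int_{C_j(x)}\|x_k-\omega\|^2\mu(d\omega).$$

Section 1 contains the whole proof of the main result. Section 2 is a brief complement on $V_\sigma$.

## 1 The defect of quantization

Let $n\ge3$, let $\mu$ be uniform on $[0,1]$, and let $F_n^+:=\{x:\ 0<x_1<\dots<x_n<1\}$. For $x\in F_n^+$ put $\tilde x_k:=(x_{k-1}+x_k)/2$ for $2\le k\le n$, with $\tilde x_0=\tilde x_1:=0$ and $\tilde x_{n+1}=\tilde x_{n+2}:=1$. Two cases are compared.

- With 0 neighbors, the equilibrium is the optimal quantizer $x^{0,(n)}=\big(\frac{2k-1}{2n}\big)_{1\le k\le n}$, whose distortion is $\frac1{12n^2}$.
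- With 2 neighbors, that is $\sigma(k,j)=\mathbf 1_{\{|k-j|\le1\}}$, a point $x\in F_n^+$ is an equilibrium exactly when each $x_k$ is the midpoint of $[\tilde x_{k-1},\tilde x_{k+2}]$.

Let $\theta:=\frac{\sqrt5-3}{2}\approx-0.382$, so that $1+3\theta+\theta^2=0$. With $b:=1+\theta$ one has

$$b^2=-\theta,\qquad 1-\theta=\sqrt5\,b,\qquad 1-\theta^2=\sqrt5\,b^2,\qquad 1-\theta^3=2\sqrt5\,b^3. \tag{1}$$

**Proposition 1.** *For $n\ge3$, the 2-neighbor S.O.M. with uniform stimuli on $[0,1]$ has exactly one equilibrium $x^{2,(n)}$ in $F_n^+$. Set $m:=n+1-\frac1{\sqrt5}$. As $n\to+\infty$, uniformly in $1\le k\le n$,*

$$x_k^{2,(n)}=\frac1m\Big(k-\frac1{2\sqrt5}-\frac2{\sqrt5}\big(\theta^k-\theta^{n+1-k}\big)\Big)+O(|\theta|^n), \tag{2}$$

$$V_0(x^{2,(n)})=\frac1{12m^2}+\frac{\sqrt5}{3m^3}+O(|\theta|^n). \tag{3}$$

**Proof.** *The gaps.* Put $d_k:=x_{k+1}-x_k$ for $1\le k<n$, and

$$d_0=-d_{-1}:=2x_1,\qquad d_n=-d_{n+1}:=2(1-x_n).$$

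With these conventions, for every $1\le k\le n$,

$$2(x_k-\tilde x_{k-1})=d_{k-2}+2d_{k-1},\qquad 2(\tilde x_{k+2}-x_k)=2d_k+d_{k+1}.$$

Equilibrium means that these two quantities agree. Adding $d_{k-1}+d_k$ to both, we see that $x$ is an equilibrium if and only if, for some constant $h$,

$$d_{k-1}+3d_k+d_{k+1}=5h\quad(0\le k\le n),\qquad d_{-1}+d_0=d_n+d_{n+1}=0. \tag{4}$$

For a given $h$ there is at most one solution, since the maximum modulus $M$ of the difference of two solutions satisfies $3M\le2M$. The solution is

$$d_k=h(1+u_k),\qquad u_k:=2b\,\frac{\theta^k+\theta^{n-k}}{1+\theta^{n+1}}.$$

Indeed, $\theta^k$ and $\theta^{n-k}$ solve the homogeneous recurrence, and $u_{-1}+u_0=u_n+u_{n+1}=2b^2/\theta=-2$.

The numbers $1+u_0,\dots,1+u_n$ are positive, because $u_0=u_n>0$ and, as $n\ge3$,

$$|u_k|\le2b\,\frac{|\theta|+\theta^2}{1-\theta^2}=2|\theta|<1\qquad(1\le k<n).$$

Since $d_0=d_n$, the condition that the total length be 1 reads $d_0+\dots+d_{n-1}=1$. It selects exactly one $h$, which is positive. This proves existence and uniqueness in $F_n^+$.

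*The weights.* Write $\simeq$ for equality up to $O(n|\theta|^n)$, uniformly in $k$. Put $v_k:=2b\theta^k$, so that $u_k=v_k+v_{n-k}+O(|\theta|^n)$. In particular $1+u_0\simeq1+2b=\sqrt5$. Summing the gaps and using (1),

$$\frac{x_k}h=\sum_{j=0}^{k-1}(1+u_j)-\frac{1+u_0}2\simeq k+\frac2{\sqrt5}\big(1-\theta^k+\theta^{n+1-k}\big)-\frac{\sqrt5}2 .$$

The equality $d_0=d_n$ says that $x_1+x_n=1$. Adding the cases $k=1$ and $k=n$ therefore gives $1/h\simeq m$. Hence $h=1/m+O(|\theta|^n/n)$, and (2) follows.

*The distortion.* An inner gap of length $d$ contributes $2\int_0^{d/2}t^2\,dt=d^3/12$ to $V_0$. The two end intervals have length $d_0/2$, so together they contribute $d_0^3/12$. Since $d_0+\dots+d_{n-1}=1$,

$$12V_0(x)-h^2=\sum_{k=0}^{n-1}\big(d_k^3-h^2d_k\big)=h^3\sum_{k=0}^{n-1}f(u_k),$$

where $f(u):=(1+u)^3-(1+u)=2u+3u^2+u^3$. The first term is $f(u_0)\simeq5\sqrt5-\sqrt5=4\sqrt5$.

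The remaining terms cancel. We have $f(s+t)=f(s)+f(t)+3st(2+s+t)$ and $v_kv_{n-k}=4b^2\theta^n$. Thus $f(u_k)=f(v_k)+f(v_{n-k})+O(|\theta|^n)$, and $\sum_{k=1}^{n-1}f(u_k)\simeq2\sum_{k\ge1}f(v_k)$. By (1),

$$\sum_{k\ge1}f(v_k)=\frac{4b\theta}{1-\theta}+\frac{12b^2\theta^2}{1-\theta^2}+\frac{8b^3\theta^3}{1-\theta^3}=\frac{4\theta}{\sqrt5}\,\big(1+3\theta+\theta^2\big)=0 .$$

Therefore $12V_0(x)=h^2+4\sqrt5\,h^3+O(|\theta|^n)$, which gives (3). ∎

Substituting $m^{-2}=n^{-2}-2\big(1-\frac1{\sqrt5}\big)n^{-3}+O(n^{-4})$ in (3), we obtain the formula of Fort and Pagès:

$$\boxed{\,V_0(x^{2,(n)})-V_0(x^{0,(n)})=\frac c{n^3}+O\Big(\frac1{n^4}\Big),\qquad c=\frac{\sqrt5}3-\frac16\Big(1-\frac1{\sqrt5}\Big)=\frac{11-\sqrt5}{6\sqrt5}.\,}$$

The relative defect is thus $12c/n+O(n^{-2})$. In the same way, with $a:=\frac12\big(1-\frac1{\sqrt5}\big)$ and $m=n+2a$, formula (2) gives, uniformly in $k$,

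$$x_k^{2,(n)}=\frac{2k-1}{2n}+\frac{a\big(1-\frac{2k-1}n\big)-\frac2{\sqrt5}\big(\theta^k-\theta^{n+1-k}\big)}{n}+O\Big(\frac1{n^2}\Big). \tag{5}$$

This is Proposition 1 of [5] with two corrections. The printed version has leading term $\frac{2k-1}n$, and it has $-a$ in place of $a\big(1-\frac{2k-1}n\big)$. Both changes are needed for the identity $x_1+x_n=1$ to hold. The value of $c$ in [5] is correct as printed.

The two-dimensional comparison in [5] follows. Take uniform stimuli on $[0,1]^2$ and $n=p^2$. The squared distance to a product grid is the sum of the two squared coordinate distances, so

$$V_0(x^{2,(p)}\otimes x^{2,(p)})=2V_0(x^{2,(p)})=\frac1{6n}+\frac{2c}{n^{3/2}}+O\Big(\frac1{n^2}\Big).$$

The hexagon theorem of Fejes Tóth (see [8]) states that, for this law, $n\min V_0\to\frac5{18\sqrt3}$, the minimum being taken over all $n$-point quantizers. The relative defect of the product grid therefore tends to $\frac{3\sqrt3}5-1\approx0.04$. That this grid is the only stable 8-neighbor equilibrium is assumed in [5], and we make no claim about it.

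## 2 On the defect of organization

We return to 2 neighbors and uniform stimuli on $[0,1]$. Equilibria need not minimize $V_\sigma$ [6, 9]. Fort and Pagès argue that $x^{0,(n)}$ and $x^{2,(n)}$ nevertheless do so asymptotically. They present this argument as heuristic, and it rests on an unverified lower bound for a Hessian (their Proposition 2). We neither use nor reprove that proposition. The asymptotic optimality can be shown directly, although the rate $O(n^{-4})$ proposed in [5] for $x^{0,(n)}$ does not hold.

**Proposition 2.** *In this setting, let $V_\sigma^*:=\inf_{F_n^+}V_\sigma$.*

*(a) Each of $V_\sigma^*$, $V_\sigma(x^{0,(n)})$ and $V_\sigma(x^{2,(n)})$ equals $\frac9{4n^2}+O(n^{-3})$. Both relative defects of organization are therefore $O(1/n)$.*

*(b) For $n\ge3$, $V_\sigma(x^{0,(n)})-V_\sigma^*\ge\frac1{2n^3}$.*

**Proof.** (a) For $x\in F_n^+$ let $L_k:=\tilde x_{k+2}-\tilde x_{k-1}$. Then

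$$V_\sigma(x)=\sum_{k=1}^n\int_{\tilde x_{k-1}}^{\tilde x_{k+2}}(x_k-\omega)^2d\omega\ \ge\ \frac1{12}\sum_{k=1}^nL_k^3, \tag{6}$$

with equality at $x^{2,(n)}$. If the first and last intervals of integration are counted twice, every cell is covered at least three times. Hölder's inequality gives

$$27\le(2L_1+L_2+\dots+L_{n-1}+2L_n)^3\le(n-2+4\sqrt2)^2\sum_kL_k^3,$$

so $V_\sigma^*\ge\frac9{4(n+4)^2}$.

At $x^{0,(n)}$, the $k$-th interval lies within distance $\frac3{2n}$ of $x_k$, so $V_\sigma(x^{0,(n)})\le\frac9{4n^2}$. At $x^{2,(n)}$, we have $L_k=h(3+u_{k-2}+2u_{k-1})$ and $\sum_{k=-1}^{n}|u_k|=O(1)$. Hence $V_\sigma(x^{2,(n)})=\frac{h^3}{12}\big(27n+O(1)\big)=\frac9{4n^2}+O(n^{-3})$.

(b) Move the first weight of $x^{0,(n)}$ from $\frac1{2n}$ to $\frac1n$. The first integral in (6) drops from $\frac7{6n^3}$ to $\frac2{3n^3}$. The third decreases because its interval shrinks, and the others do not change. ∎

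## 3 Conclusion

For 2 neighbors and uniform stimuli on $[0,1]$, the quantization defect follows from one three-term recurrence. Its characteristic equation gives the gaps and also cancels their oscillating contribution to the distortion. The constant $c$ splits into a cost $\frac{\sqrt5}3$ for the two long end intervals and a gain $\frac16\big(1-\frac1{\sqrt5}\big)$ from the finer mesh between them. Formula (3) also yields every further term of the expansion in powers of $1/n$.
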